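# Entanglement beyond classical correlations in neural quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the entanglement of neural quantum states (NQS) restrict the weights or the polynomial degree of the network. Some restriction is needed, since one ReLU neuron with large weights can entangle $n$ spins maximally. Here we allow arbitrary weights and ask how far the entanglement entropy $S$ can exceed the classical mutual information $I$ of the bitstrings sampled from the state. For a feed-forward network of $k$ ReLU neurons we prove $I\le S\le I+2k\log(1+I/k)+13k$ for every subregion, and we show that the error term has optimal order. For tanh, GELU and other o-minimal activations we prove $S\le(k+1)[I+\log(1+W)]$ up to logarithmic corrections, where $W$ is the range of the phase. For these curved activations the coefficient of $I$ must be at least $(k-1)/2$. Neither bound involves $n$ or the depth. As a consequence, every sufficiently entangled state needs $\Omega(n)$ ReLU neurons in almost every product basis.

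***Introduction.*** Neural quantum states [1] represent a many-body wavefunction by a neural network, and it is useful to know which states a network of given size cannot reach. Paul [2] showed that a feed-forward NQS on $n$ spins with $k$ scalar nonlinearities has entanglement entropy $S=O(k\log n)$, provided the pre-activations are bounded and the network is analytic and bounded uniformly in $n$. That work also gave numerical evidence for similar behavior in ReLU networks. Later limitations, based on the Walsh spectrum [3,4] or on encoder-decoder representations [5], likewise control the weights, the pre-activations or the degree.

With arbitrary weights, no nontrivial bound in terms of $k$ and $n$ alone is possible. Split the spins into strings $x,y\in\{0,1\}^{n/2}$ and take

$$\Psi(x,y)\propto e^{-\beta[2\,\mathrm{ReLU}(L)-L]}=e^{-\beta|L|},\qquad L=\sum_i2^i(x_i-y_i).\tag{1}$$

This network has one neuron, and for large $\beta$ it approaches $n/2$ Bell pairs. (Ref. [5] compresses Bell pairs in a similar way, using a polynomial of exponential degree.) However, all of the entanglement in Eq. (1) is visible in the Born distribution, whose samples satisfy $x=y$. This suggests a question: *can a few neurons create entanglement that their own samples do not reveal?*

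In this Letter we answer it for arbitrary weights. The relevant quantity is the Shannon mutual information $I$ between the measurement outcomes on the two sides of a cut. It has been used to bound the memory of autoregressive NQS from below [6], and as an experimental lower bound on $S$ [7]. For general states it gives no upper bound, since a graph state has $I=0$ and can be maximally entangled.

We show that for a network with few neurons $I$ also bounds $S$ from above, in a form that depends on the curvature of the activation. For piecewise-linear activations, $S$ equals $I$ up to an error $O(k\log(2+I/k))$. For curved activations, the ratio $S/I$ of a positive wavefunction can reach order $k$ at large $I$, and no more.

***Setup.*** Let $s\in\{0,1\}^n$. A feed-forward network with $k$ neurons, listed in topological order, computes

$$h_j=\sigma_j\Big(t_j(s)+\sum_{i<j}w_{ij}h_i\Big),\qquad F(s)=t_0(s)+\sum_{j=1}^kc_jh_j.\tag{2}$$

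Here $t_1,\dots,t_k$ are real affine functions, the $w_{ij}$ are real, and $\sigma_j:\mathbb R\to\mathbb R$. The output coefficients $c_j$ and the affine function $t_0$ are complex. The state is the normalized vector $\Psi(s)\propto e^{F(s)}$. Any depth and any skip connections are allowed, and no parameter is bounded.

For a subregion $A$, write $s=(x,y)$ with $x$ on $A$ and $y$ on its complement, and regard $\Psi(x,y)$ as a matrix. Let $S_A$ be the von Neumann entropy of $A$. Let

$$I_A=H(x)+H(y)-H(x,y)$$

be the mutual information of $p(x,y)=|\Psi(x,y)|^2$. Logarithms are to base 2. Measuring $y$ prepares pure states on $A$, so Holevo's bound gives $I_A\le S_A$ for every state.

***Entanglement bound.*** Our main result is a converse to Holevo's bound.

**Theorem 1.** *(Piecewise-linear activations) Suppose each $\sigma_j$ is affine on each of two complementary half-lines, as are ReLU, leaky ReLU and the step function. Then for all weights and every subregion,*

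$$I_A\le S_A\le I_A+2k\log\Big(1+\frac{I_A}{k}\Big)+13k.\tag{3}$$

Thus the Born distribution determines the entanglement up to the stated error, whatever the phases are. At fixed $k$, a classical area law implies a quantum area law, and a volume law requires $I_A$ to be extensive.

We outline the argument here and give all proofs in the Supplemental Material. Once the branches of the earlier neurons are known, the branch of the next is decided by comparing a number computed from $x$ with a number computed from $y$. We carry out each comparison by repeatedly cutting at a median of the Born distribution. This partitions $\Psi$ into rank-one rectangles, and $S_A$ is at most the entropy of the partition. The partition may be very fine, but $x$ and $y$ each determine it almost completely: only the duration and last step of each comparison are missing. Its entropy therefore exceeds $I_A$ only by the cost of recording these data.

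The error term has the right order. There are networks with $I_A=0$ and $S_A=k$. There are also positive wavefunctions with

$$S_A-I_A\ge\big(\tfrac14-o(1)\big)\,k\log(I_A/k)\qquad\text{as }I_A/k\to\infty.\tag{4}$$

***Curved activations.*** Call a collection of activations *tame* if it is definable in one o-minimal expansion of the real field with exponentiation [8]. This includes tanh, the logistic function, softplus, $\log\cosh$, GELU, ReLU and polynomials. It excludes periodic functions such as the cosine. Define the range of the phase by

$$W=\max_s\operatorname{Im}F(s)-\min_s\operatorname{Im}F(s).$$

Networks with real output give positive wavefunctions and have $W=0$.

**Theorem 2.** *(Tame activations) For all weights and every subregion,*

$$S_A\le(k+1)\Lambda+C\log(2+\Lambda),\qquad\Lambda=I_A+\log(1+W),\tag{5}$$

*where $C$ depends only on $k$ and the activations. For tanh and logistic networks, also $S_A\le ck^4(1+\Lambda)$ with an absolute constant $c$.*

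The proof starts from the feature reduction of Ref. [2], which makes the rows of $\Psi$ a family with $k+1$ real parameters. We replace the polynomial approximation used there by a counting argument that ignores the size of the weights. Roughly $2^{(k+1)\Lambda}$ rows suffice to approximate all the others.

Both terms in $\Lambda$ are needed. For any activation with a point of nonzero curvature, we construct two families with unbounded entanglement:

$$W=0,\quad S_A\ge\tfrac{k-1}{2}I_A-O(k\log k);\qquad\quad I_A=0,\quad S_A\ge k\log W-O(k\log k).\tag{6}$$

At fixed $k$, a tame network therefore has exactly two routes to a volume law: extensive classical correlation, or a phase that winds exponentially many times.

A tame function is $C^2$ away from finitely many points [8], so it is either piecewise linear or curved somewhere. This gives a dichotomy for positive wavefunctions with $k\ge2$ neurons, as $I_A\to\infty$. For a piecewise-linear activation, $S_A/I_A\to1$. For every other tame activation, the largest limiting value of $S_A/I_A$ lies between $(k-1)/2$ and $k+1$.

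***Neuron lower bounds.*** Theorem 1 shows that the gap $S_A-I_A$ must be paid for in neurons.

**Corollary.** *Consider networks as in Theorem 1, with arbitrary weights.*

*(a) For each $\gamma>0$ there is $c(\gamma)>0$ such that the following holds for large $n$. If a state has $S_A-I_A\ge\gamma n$ for some $A$, then every network within trace distance $\gamma/8$ of it has $k\ge c(\gamma)n$.*

*(b) Take any state with $S_A\ge0.3|A|$ and rotate each spin by an independent Haar-random unitary. With probability at least $1-e^{-|A|/5000}$, the result has $S_A-I_A\ge0.01|A|$.*

Part (a) applies to any volume-law state whose Born entropy is $n-o(n)$, because $I_A\le n-H(s)$. It also applies to weakly entangled states, since $A$ need not be contiguous. For example, the cluster chain has $I_A=0$ and $S_A=n/2$ when $n$ is even and $A$ consists of alternate sites. An exact representation then needs $k\ge n/26$.

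Part (b) shows that Eq. (1) depends on a special basis. The same Bell pairs need $\Omega(n)$ ReLU neurons in all but an exponentially small fraction of product bases. For comparison, Ref. [2] obtains $\Omega(n/\log n)$ under its analyticity and boundedness assumptions.

***Outlook.*** We have bounded the entanglement of an NQS by a statistic of its own samples, with no assumption on its weights.

Several of our tools come from communication complexity. Vardi, Reichman, Pitassi and Shamir [9] simulated ReLU networks by comparisons and obtained linear size bounds for inner product and disjointness. We use the standard internal and external information costs of a protocol [10], and it is known that a comparison has logarithmic information cost [11]. Jain and Zhang [12] bounded the one-way communication of a Boolean function by its VC dimension times a mutual information, which is the closest precursor of Theorem 2. Our dichotomy parallels the contrast between semilinear and semialgebraic incidence bounds [13]. Our examples adapt the bit-reversal construction from range searching [14] and the integer inner product [15]. To our knowledge, the resulting bounds on entanglement are new, including the unit coefficient and size-independent error in Eq. (3).

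We have not determined the best constant in Eq. (3), and a factor of about two separates the coefficients of $I_A$ in Eqs. (5) and (6). It would also be interesting to find the analogous laws for determinant wavefunctions and for Rényi entropies.

---

# Supplemental Material

## I. Overview

Sections II and III prove Theorems 1 and 2. Section IV constructs the examples in Eqs. (4) and (6), and Section V proves the Corollary. Section VI collects elementary lemmas and the published results that we use.

Throughout, $A$ is fixed, $S=S_A$ and $I=I_A$. Probabilities refer to $p=|\Psi|^2$, which is strictly positive for a network of the form (2). Matrix norms are Hilbert–Schmidt norms. A *rectangle* is a set of configurations of the form $X'\times Y'$.

## II. Proof of the bound for piecewise-linear activations

The proof has three steps.

1. We partition $\Psi$ into rank-one rectangles.
2. We bound the entropy of the partition by $I$ plus a logarithm of that same entropy.
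3. We solve the resulting inequality.

**Step 1.** We process the neurons in order, starting from the rectangle of all configurations.

Suppose that on the current rectangle $R$ each of the neurons $1,\dots,j-1$ stays on one branch. The pre-activation of neuron $j$ then agrees on $R$ with an affine function of $s$. Its branch is decided by a test $U(x)>V(y)$ or $U(x)\ge V(y)$. There are finitely many configurations, so we may shift $V$ by a small constant that preserves the outcome of the test and ensures that no value of $V$ is a value of $U$.

Choose a median $m$ among the values of $U$ on $R$, so that

$$\Pr(U<m\mid R)\le\tfrac12,\qquad\Pr(U>m\mid R)\le\tfrac12 .$$

Split $R$ into at most six rectangles according to

$$\operatorname{sgn}(U-m)\in\{-,0,+\},\qquad\operatorname{sgn}(V-m)\in\{-,+\}.$$

If the two signs differ, the test is decided and we move to neuron $j+1$. If they agree, we call the round a *tie* and repeat on the smaller rectangle with a new median. A tie at least halves the probability of the current rectangle, so the process terminates.

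Let $\Pi$ be the final rectangle containing $(x,y)$, viewed as a random variable. On $\Pi$ every neuron stays on one branch. Hence $F$ is affine there, and $\Psi$ restricted to $\Pi$ has rank one. Different rectangles are disjoint, so Lemma 1 gives

$$S\le H(\Pi).\tag{S1}$$

Let $N_j$ be the number of ties at neuron $j$. The final rectangle has probability at most $2^{-\sum_jN_j}$, and therefore

$$\sum_j\mathbb EN_j\le H(\Pi).\tag{S2}$$

**Step 2.** Since $\Pi$ is a function of $(x,y)$,

$$I(x:\Pi)\le I(x:y,\Pi)=I+I(x:\Pi\mid y)=I+H(\Pi\mid y).$$

Adding $H(\Pi\mid x)$ to both sides gives

$$H(\Pi)\le I+H(\Pi\mid x)+H(\Pi\mid y).\tag{S3}$$

Given $x$, we can replay the whole construction from the numbers $N_j$ and one further bit per neuron. Indeed, the history so far determines $U$, $V$ and $m$, and $x$ determines $\operatorname{sgn}(U-m)$. In a tie the other sign is the same. In the deciding round the extra bit supplies it.

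The same holds given $y$. Now the extra bit records whether $U=m$ in the deciding round. If not, the two signs are opposite.

Each conditional entropy in Eq. (S3) is therefore at most $\sum_j[H(N_j)+1]$. Lemma 2(a), concavity of the logarithm and Eq. (S2) yield

$$H(\Pi)\le I+2k\log\Big[2e\Big(1+\frac{H(\Pi)}k\Big)\Big].\tag{S4}$$

**Step 3.** Put $z=1+I/k$, and define $b$ by $H(\Pi)/k=I/k+2\log z+b$. Suppose that $b\ge13$. Since $2\log z\le1.07z$ and $z\ge1$,

$$1+H(\Pi)/k\le z\,(2.07+b).$$

Equation (S4) then gives $2^{b/2}\le2e(2.07+b)$. At $b=13$ the left side exceeds $90$ and the right side is below $82$, and beyond that point the left side grows faster. Hence $b<13$, and Eq. (S1) completes the proof. ∎

**Remark.** An activation that is affine on each of $q$ intervals is resolved by $\lceil\log q\rceil$ comparisons. Equation (3) then holds with $k$ replaced by $k\lceil\log q\rceil$. Also, a neuron that receives input, directly or indirectly, from only one side of the cut needs no comparison. Such neurons may have any activation and need not be counted.

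## III. Proof of the bound for tame activations

The proof again has three steps.

1. We truncate the rows of $\Psi$ and encode them as sets.
2. We cover these sets, which gives low-rank approximations to $\Psi$.
3. We integrate the resulting tail bound on the Schmidt spectrum.

**Step 1.** By induction on Eq. (2), each $h_j$ is a function of $t_1,\dots,t_j$. This is the feature reduction of Ref. [2]. Hence

$$F=t_0+g(t_1,\dots,t_k),$$

where $\operatorname{Re}g$ and $\operatorname{Im}g$ are definable jointly in their arguments and in the weights $w_{ij},c_j$. Split the features as $(t_1,\dots,t_k)=\xi(x)+\eta(y)$.

Fix a column $y_0$ and multiply each row of $\Psi$ by the phase that makes its entry in that column positive. This changes neither $S$ nor $p$. We may then write

$$\Psi(x,y)=\sqrt{p(x)p(y)K(x,y)}\;e^{i\theta(x,y)},\qquad K(x,y)=\frac{p(x,y)}{p(x)p(y)},$$

with $\theta(x,y)=\operatorname{Im}F(x,y)-\operatorname{Im}F(x,y_0)\in[-W,W]$. For suitable real functions $a,b,\phi$,

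$$\begin{aligned}K(x,y)&=\exp\big[a(x)+b(y)+2\operatorname{Re}g(\xi(x)+\eta(y))\big],\\ \theta(x,y)&=\operatorname{Im}g(\xi(x)+\eta(y))-\operatorname{Im}g(\xi(x)+\eta(y_0))+\phi(y).\end{aligned}\tag{S5}$$

Fix $\lambda\ge0$ and define the truncated rows

$$\kappa_x(y)=\sqrt{\min\{K(x,y),2^\lambda\}}\;e^{i\theta(x,y)}.$$

Let $Y$ be the set of columns, and let $\Omega$ be the disjoint union of $Y\times[0,2^\lambda]$ and $Y\times[-W,W]$. Give the first part the measure $p(y)\,d\tau$ and the second the measure $2^{\lambda+1}p(y)\,d\tau$. The resulting measure $\nu$ has total mass $2^\lambda(1+4W)$.

Let $E_x\subset\Omega$ consist of the points $(y,\tau)$ with $\tau<K(x,y)$ in the first part and those with $\tau<\theta(x,y)$ in the second. For $u,u'\in[0,2^\lambda]$,

$$\big|\sqrt u\,e^{i\theta}-\sqrt{u'}e^{i\theta'}\big|^2=(\sqrt u-\sqrt{u'})^2+\sqrt{uu'}\,|e^{i\theta}-e^{i\theta'}|^2\le|u-u'|+2^{\lambda+1}|\theta-\theta'|.$$

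Averaging over $y$ gives

$$\sum_yp(y)\,|\kappa_x(y)-\kappa_{x'}(y)|^2\le\nu(E_x\triangle E_{x'}).\tag{S6}$$

**Step 2.** By Eq. (S5), membership in $E_x$ is a definable condition in which $x$ enters only through $(\xi(x),a(x))\in\mathbb R^{D}$, where $D=k+1$.

We regard all remaining quantities as coordinates of the point being tested. These are $\eta(y)$, $\eta(y_0)$, $b(y)$, $\phi(y)$, $\tau$, the label of the part, and the weights $w_{ij},c_j$. A single formula, depending only on $k$ and the activations, then covers every network and every $\lambda$.

By Lemmas 3 and 4, for each $0<\delta\le1$ there are at most $C_1\delta^{-D}$ representative rows such that every $x$ has a representative $\hat x$ with

$$\nu(E_x\triangle E_{\hat x})\le\delta\,\nu(\Omega).$$

Here $C_1\ge1$ depends only on $k$ and the activations. Choose $\delta=(1+\lambda)^{-4}/\nu(\Omega)$ and set

$$\Phi(x,y)=\sqrt{p(x)p(y)}\,\kappa_{\hat x}(y).$$

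Every row of $\Phi$ is proportional to a representative, so $\operatorname{rank}\Phi\le2^{f(\lambda)}$ with

$$f(\lambda)=\log C_1+D\big[\lambda+4\log(1+\lambda)+\log(1+4W)\big].$$

Let $\iota=\log K(x,y)$, so that $\mathbb E\iota=I$. The truncation changes $\Psi$ by at most $\Pr(\iota>\lambda)^{1/2}$ in norm. By Eq. (S6), passing to representatives changes it by at most a further $(1+\lambda)^{-2}$. Hence

$$\|\Psi-\Phi\|^2\le\Pr(\iota>\lambda)+3(1+\lambda)^{-2}.\tag{S7}$$

**Step 3.** List the eigenvalues of $\rho_A$ in decreasing order, and let $J\ge1$ be a random index with these probabilities. Then $S=H(J)$. By the Eckart–Young theorem, $\Pr(\log J>f(\lambda))$ is at most the right side of Eq. (S7).

The function $f$ is increasing and concave, with $f(0)\ge0$ and $f'\le7D$. Writing $\iota_+=\max(\iota,0)$,

$$\mathbb E\log J\le f(0)+\int_0^\infty\big[\Pr(\iota>\lambda)+3(1+\lambda)^{-2}\big]f'(\lambda)\,d\lambda\le\mathbb Ef(\iota_+)+21D.$$

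Since $K\log(1/K)\le(\log e)/e<1$, the negative part of $\iota$ has mean less than $1$. Thus $\mathbb E\iota_+\le I+1$, and Jensen's inequality gives

$$\mathbb E\log J\le L:=\log C_1+D\big[\Lambda+4\log(2+\Lambda)+24\big].\tag{S8}$$

Lemma 2(b) now gives $S\le L+\log(1+L)+2$, which implies Eq. (5).

For tanh and logistic networks, membership in $E_x$ can be decided with $O(k^2)$ operations, of which $O(k)$ are exponentials. By Lemma 5 the family has VC dimension $d=O(k^4)$. The last statement of Lemma 4 lets us repeat Steps 2 and 3 with $D=d$ and $\log C_1=O(d)$. Equation (S8) then gives $S=O(k^4(1+\Lambda))$. ∎

## IV. Examples saturating the bounds

At fixed $n$, the entropies $S$ and $I$ are continuous in the state, and $W$ is continuous in $F$. It therefore suffices to construct the examples as limits of networks.

### A. Piecewise-linear activations

The network $F=i\pi\sum_{j=1}^k\mathrm{ReLU}(x_j+y_j-1)$ gives $k$ copies of the two-spin graph state. It has $I=0$ and $S=k$. The logarithmic term requires a different construction.

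**Proposition 1.** *For integers $\ell\ge1$ and $r\ge2$, there is a limit of real networks with $k=4\ell$ ReLU neurons for which*

$$I=\ell r(2^r-1),\qquad S-I\ge\ell(r-1).$$

Since $r=(1-o(1))\log(I/k)$ as $r\to\infty$, this gives Eq. (4).

*Proof.* The quantities $k$, $S$ and $I$ add under tensor products, so take $\ell=1$.

Region $A$ holds a string $x$ of $m=qr$ bits, divided into $q=2^r$ consecutive blocks of length $r$. The complement holds strings $y^-,y^+\in\{0,1\}^m$ and $z\in\{0,1\}^q$. Let $b(i)$ be the block containing position $i$, and consider the equations

$$\sum_bz_b-1=0,\qquad y_i^+-y_i^--z_{b(i)}=0\quad(1\le i\le m).$$

They say that $z$ selects one block, that $y^-$ and $y^+$ agree outside it, and that inside it $y^-$ is all zeros and $y^+$ is all ones. Each left side is an integer of modulus at most $q$. Summing them with distinct powers of $2q+1$ as coefficients gives an integer-valued affine function $L$ that vanishes exactly when all the equations hold.

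Let $u(\cdot)$ be the binary value of a string read from left to right, and $v(\cdot)$ its value read from right to left. Define

$$\begin{aligned}P={}&\mathrm{ReLU}\big(u(y^-)-u(x)+2^mL\big)+\mathrm{ReLU}\big(u(x)-u(y^+)-2^mL\big)\\&+\mathrm{ReLU}\big(v(y^-)-v(x)\big)+\mathrm{ReLU}\big(v(x)-v(y^+)\big).\end{aligned}$$

If $L\ne0$, one of the first two terms is positive. If $L=0$, the vanishing of the first two terms forces $x$ to agree with $y^\pm$ to the left of the selected block. The vanishing of the last two forces agreement to its right. Conversely, agreement outside the block gives $y^-\le x\le y^+$ in every coordinate, and hence $P=0$.

Take $F=-\beta P$ and let $\beta\to\infty$. After relabeling the basis of the complement, the limit is

$$|\Phi\rangle=(q2^m)^{-1/2}\sum_{x,b}|x\rangle\,|b,\ x\text{ with block }b\text{ erased}\rangle .$$

Here $x$ is uniform, and given the complement exactly $r$ uniform bits remain unknown. So $I=m-r=r(2^r-1)$.

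The reduced state is $\rho_A=q^{-1}2^{r-m}\sum_bQ_b$, where $Q_b$ projects block $b$ onto $|+\rangle^{\otimes r}$. We have $\operatorname{Tr}Q_b=2^{m-r}$, and $\operatorname{Tr}Q_bQ_{b'}=2^{m-2r}$ for $b\ne b'$. Therefore

$$\operatorname{Tr}\rho_A^2=2^{-m}\,\frac{2^r+q-1}{q}<2^{1-m}.$$

It follows that $S\ge-\log\operatorname{Tr}\rho_A^2>m-1$. ∎

### B. Curved activations

**Proposition 2.** *Suppose $\sigma$ is $C^2$ near a point $z_0$ with $\sigma''(z_0)\ne0$. For every integer $m\ge1$, there are limits of networks with $k$ neurons of activation $\sigma$ such that*

*(a) $W=0$, $\;I\le2m+\log(8k)$ and $S\ge(k-1)(m-1)$, provided $k\ge2$;*

*(b) $I=0$, $\;W\le4\pi k2^m$ and $S=km=n/2$.*

These give Eq. (6). In (a), Theorem 2 forces $I\to\infty$ as $m\to\infty$ when $\sigma$ is tame.

*Proof.* As $\epsilon\to0$,

$$\frac{2\,[\sigma(z_0+\epsilon t)-\sigma(z_0)-\epsilon\sigma'(z_0)t]}{\epsilon^2\sigma''(z_0)}\to t^2$$

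uniformly on bounded sets. The linear term can be passed to later nodes by skip connections. So it suffices to use $k$ squaring neurons. Put $N=2^m$, and let $x_j,y_j\in\{0,\dots,N-1\}$ be integers stored in binary in $A$ and in its complement.

(a) Let $\mu=k-1$ and $Q=\sum_{j=1}^\mu(x_j+y_j)^2$. Let $M$ be the least power of two with $M\ge4\mu N^2$, and give the complement a further integer $z\in\{0,\dots,M-1\}$.

Take $F=-\beta(z-Q)^2$ and let $\beta\to\infty$. The limit is the uniform superposition of the configurations with $z=Q$. In it, $x$ and $y$ are independent, so

$$I=I(x:z\mid y)\le\log M\le2m+\log(8k).$$

Now trace out $z$ in its Fourier basis, with $\omega=e^{2\pi i/M}$. This writes $\rho_A$ as the uniform average, over $\ell\in\mathbb Z_M$, of the reduced states of $N^{-\mu}\omega^{\ell Q}$. Each of these states is a product of $\mu$ identical factors, whose reduced states have purity

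$$P_\ell=N^{-4}\sum_{a,a',b,b'=0}^{N-1}\omega^{2\ell(a-a')(b-b')}.$$

Since $|2(a-a')(b-b')|<M$, the average of $P_\ell$ over $\ell$ is the fraction of terms with $a=a'$ or $b=b'$. This is at most $2/N$. Concavity of the entropy and Jensen's inequality give

$$S\ge\mu\,\mathbb E_\ell[-\log P_\ell]\ge\mu(m-1).$$

(b) Take $F=i\pi N^{-1}\sum_{j=1}^k(x_j+y_j)^2$. The modulus is constant, so $I=0$, and $W<4\pi kN$. Up to row and column phases, $\Psi$ is a tensor product of $k$ normalized Fourier matrices $N^{-1}e^{2\pi ix_jy_j/N}$. Hence $S=km$. ∎

## V. Proof of the neuron lower bounds

(a) By the Fannes–Audenaert inequality [16], a change of at most $\epsilon$ in trace distance alters $S$ by at most $\epsilon n+1$. The same holds for each of the three Shannon entropies in $I$. With $\epsilon=\gamma/8$, the network therefore has $S-I\ge\gamma n/2-4$.

On the other hand, Theorem 1 and $I\le n$ give $S-I\le n\,\varphi(k/n)$, where

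$$\varphi(z)=2z\log(1+1/z)+13z .$$

Since $\varphi(z)\to0$ as $z\to0$, the ratio $k/n$ is bounded below in terms of $\gamma$.

(b) The rotations do not change $S$. Fix those outside $A$. By the chain rule,

$$I\le|A|-\sum_{i\in A}H(x_i\mid x_{<i},y).$$

The law of $(x_{<i},y)$ does not depend on the rotation of spin $i$. Neither does the conditional state of that spin before it is rotated.

For a pure qubit measured in a Haar-random basis, the outcome probability is uniform on $[0,1]$. The mean outcome entropy is therefore $\int_0^1H_2(q)\,dq=1/(2\ln2)$, where $H_2$ is the binary entropy. By concavity, it is at least this large for a mixed qubit. Hence

$$\mathbb EI\le\Big(1-\frac1{2\ln2}\Big)|A|<0.28|A| .$$

Let $x_{-i}$ denote $x$ without spin $i$. Then $I(x_{-i}:y)\le I\le I(x_{-i}:y)+1$, and $I(x_{-i}:y)$ does not depend on the $i$th rotation. Changing one rotation thus changes $I$ by at most $1$. McDiarmid's bounded-differences inequality gives

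$$\Pr(I>0.29|A|)\le e^{-2(0.01)^2|A|}=e^{-|A|/5000}.\qquad∎$$

## VI. Other lemmas

**Lemma 1.** *Let a normalized matrix $\Psi$ be a sum of pairwise orthogonal rank-one matrices $\Psi_i$, and put $q_i=\|\Psi_i\|^2$. Then $S\le H(q)$.*

*Proof.* Order the $q_i$ decreasingly. The sum of the first $m$ matrices has rank at most $m$ and lies at squared distance $1-\sum_{i\le m}q_i$ from $\Psi$. By the Eckart–Young theorem, the $m$ largest eigenvalues of $\rho_A$ sum to at least $\sum_{i\le m}q_i$. The spectrum therefore majorizes $q$, and entropy is Schur concave. ∎

**Lemma 2.** *(a) An integer-valued random variable $N\ge0$ has $H(N)\le\log[e(1+\mathbb EN)]$.*

*(b) An integer-valued random variable $J\ge1$ with $\mathbb E\log J\le L$, where $L>0$, has $H(J)\le L+\log(1+L)+2$.*

*Proof.* (a) At mean $\bar N$ the geometric law has the largest entropy, namely $\log(1+\bar N)+\bar N\log(1+1/\bar N)$. The second term is at most $\log e$.

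(b) Apply Gibbs' inequality with the law $j^{-a}/\zeta(a)$, where $a=1+1/(L\ln2)$. Since $\zeta(a)\le1+1/(a-1)$,

$$H(J)\le aL+\log\zeta(a)\le L+\log e+\log(1+L\ln2).\qquad∎$$

The remaining three lemmas are published results.

**Lemma 3.** (VC density [17]) *Let $E\subset\mathbb R^D\times\mathbb R^N$ be definable in an o-minimal structure. There is a constant $C_0$ such that, on any $m\ge1$ points of $\mathbb R^N$, the fibers $E_u$ with $u\in\mathbb R^D$ cut out at most $C_0m^D$ distinct subsets.*

**Lemma 4.** (Packing lemma [18]) *Suppose a finite family of measurable sets cuts out at most $C_0m^D$ subsets of any $m$ points, where $D\ge2$. For every probability measure and every $0<\delta\le1$, there is a subfamily of size at most $C_1\delta^{-D}$ such that each set differs from some member of the subfamily in measure at most $\delta$. Here $C_1$ depends only on $C_0$ and $D$. For a family of VC dimension at most $d$, the size may be taken to be at most $e(d+1)(2e/\delta)^d$.*

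This is usually stated as a bound on $\delta$-separated families under the uniform measure on a finite set. A maximal separated subfamily is a cover. A general measure reduces to the uniform case by approximating the weights of the finitely many atoms by rationals and repeating points.

**Lemma 5.** (Exponential circuits [19]) *Consider a family of sets with $D$ real parameters. Suppose membership can be decided with at most $t$ arithmetic operations, comparisons and exponentials, of which at most $q\ge1$ are exponentials. Then its VC dimension is $O\big(D^2q^2+Dq\,[t+\log(2Dq)]\big)$.*
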